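\documentclass[12pt,a4paper]{amsart}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{pro}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title[A complete class theorem for iterative methods]{A Complete Class Theorem for Iterative Methods\\ in Linear Inverse Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider a linear inverse problem with $n$ Gaussian observations, in which one reconstruction must serve for many linear functionals and the smoothness of the solution is unknown. We prove that stopped linear iterations can match every estimator. For any operator and any estimator there are a discrepancy principle, in suitable seminorms, and a linear correction with the following property. For all linear functionals and all admissible source sets at once, the worst-case mean square error of the stopped and corrected iteration is at most $C\log^2 n$ times that of the given estimator. Landweber iteration suffices for source conditions of order at most $1/2$, and a multistep iteration for any finite order. The exponent $2$ is optimal. The loss becomes polynomial if the correction is omitted or if the stopping rule uses only spectral norms. As a consequence we characterize, up to the same factor, all the risk bounds that a single reconstruction can attain.
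\end{abstract}

\maketitle

\section{Introduction}

The solution of an inverse problem is seldom wanted for its own sake. An image of the subsurface, for instance, is computed once and then used to read off values at points, averages over layers and contrasts between regions. Each of these quantities is a linear functional of the unknown, and the same image has to serve for all of them.

In statistical terms, we observe
\begin{equation}\label{model}
y(x_i)=Af(x_i)+\varepsilon_i,\qquad i=1,\dots,n,
\end{equation}
where $A$ is a known linear operator on a Hilbert space $F$, the design is fixed, and the errors are independent $N(0,\sigma^2)$ variables. The smoothness of $f$ is described by a source set
$$A_{\eta,\rho}=\{\eta(A^*A)w:\ \|w\|\le\rho\},$$
where neither the index function $\eta$ nor the radius $\rho$ is known. We judge an estimator $\bar f$ by the whole collection of numbers
$$\Risk(\bar f,\ell,A_{\eta,\rho})=\sup_{f\in A_{\eta,\rho}}\E_f\big(\ell(\bar f)-\ell(f)\big)^2 ,$$
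one for each linear functional $\ell$ and each source set.

Iterative regularization produces approximations $f_0,f_1,\dots$ and leaves one decision to the data, namely when to stop \cite{EHN}. Ferm\'{\i}n and Lude\~na \cite{FL} make this decision by penalizing the residual $y-Af_k$, measured in a norm that changes with $k$. Their abstract sets the goal of an estimator whose adaptive behavior is best possible for a broad family of linear functionals. Their theorems concern the norm of $F$, and compare the selected iterate with the other iterates of the same method. So do later results on discrepancy principles under white noise \cite{BM,BHR,St,HR}, which also give minimax rates in that norm or in the prediction norm. This leaves open whether a stopped iteration can be best possible for functionals, among \emph{all} estimators.

Much is known when either the source set or the functional is fixed. On a known convex symmetric set, linear estimators of a functional are minimax up to a constant \cite{Do}. On a known ellipsoid, a single Tikhonov estimator is the best linear one for all functionals \cite{Sp,Li}. When the smoothness is unknown, the minimax risks cannot in general be attained together \cite{Le,BL}. Adaptive estimators of a given functional were constructed for inverse problems by Goldenshluger and Pereverzev \cite{GP} and by Butucea and Comte \cite{BC}, and through model selection by Laurent, Lude\~na and Prieur \cite{LLP}. The closest result to ours is that of Cai and Low \cite{CL}. For one functional and nested convex sets, they show that tests between linear estimators adapt at the least possible cost. In these constructions the selected estimator changes with the functional. Asking one reconstruction to serve for a whole class is the plug-in problem of Bickel and Ritov \cite{BR}, who showed that such requirements can be incompatible.

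Since accuracy for one functional or one source set may have to be paid for elsewhere, we cannot expect one best estimator. The appropriate notion is that of a complete class: a family of procedures which contains a match for every estimator. In this article we show that the procedures
\begin{equation}\label{class}
\hat k=k_n\wedge\min\{k\ge0:\ \|y-Af_k\|_{(k)}\le1\},\qquad
\hat f=f_{\hat k}+S(y-Af_{\hat k})
\end{equation}
form such a class, up to a logarithmic factor. Here $(f_k)$ is a fixed linear iteration, $k_n$ is a maximal number of steps, the $\|\cdot\|_{(k)}$ are seminorms, and $S$ is a linear map. The seminorms and $S$ do not depend on the data. Theorem \ref{main} states that for every estimator $\bar f$ they can be chosen so that
\begin{equation}\label{claim}
\Risk(\hat f,\ell,A_{\eta,\rho})\le C\log^2 n\ \Risk(\bar f,\ell,A_{\eta,\rho})
\end{equation}
for every $\ell$ and every admissible $(\eta,\rho)$. There is no assumption on $\bar f$, on the functionals, or on the decay of the singular values. Thus whatever thresholding, Bayesian or learned reconstructions achieve for linear functionals over source sets can be achieved, up to this factor, by a method whose only nonlinearity is the choice of one integer. To our knowledge, no result of this kind was available for unrestricted families of functionals.

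One might expect the right factor in \eqref{claim} to be $\log n$, the usual cost of adaptation for a functional. This is not so: we prove a lower bound of order $\log^2n/(\log\log n)^5$.

The main idea is that an estimator is either nearly linear on the segment from $0$ to a signal, or else can be turned into a test which detects that signal. The map $S$ is the linear part of the estimator at the origin, and the test becomes the stopping rule.

The article proceeds as follows. Section 2 contains the assumptions and some Gaussian tools. In Section 3 we construct stopping rules and bound the risk of \eqref{class}. Section 4 gives the main result and the characterization of attainable risks. Section 5 contains the lower bounds. In the last section we apply the results to Landweber iteration and to a multistep process.

\section{Preliminaries}

\subsection{The model and the assumptions}

We regard $A$ as a map from $F$ to $\R^n$, equipped with the empirical scalar product $\ip{y}{y'}_n=n^{-1}\sum_iy_iy_i'$. As in \cite{FL}, the solution lies in $\mathcal N(A)^\perp$. We replace $F$ by this space, so that estimators take their values in it and $d=\dim F\le n$. We assume that $\|A\|\le1$, that $n\ge3$ and that $\sigma$ is known, and we put $\delta=\sigma/\sqrt n$.

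Fix $\mu_0\ge0$ and let $q=\mu_0+1/2$. The source set $A_{\eta,\rho}$ is called \emph{admissible} if $\eta:(0,1]\to(0,1]$ is nondecreasing, $\eta(1)=1$, the function $\eta(t)/t^{\mu_0}$ is nonincreasing, and
$$\sigma/\sqrt n\le\rho\le\sigma\sqrt n .$$
This includes all the powers $\eta(t)=t^\mu$ with $0\le\mu\le\mu_0$. The letters $C,c$ denote positive constants which may change from line to line. They are absolute unless we say otherwise.

\subsection{Singular value coordinates}

Let $(\sqrt{\lambda_j};\phi_j,\varphi_j)_{j\le d}$ be a singular system of $A$. Setting $z_j=\ip{y}{\varphi_j}_n/\delta$ and $\theta_j=\sqrt{\lambda_j}\ip{f}{\phi_j}/\delta$, we obtain
$$z=\theta+\xi,\qquad \xi\sim N(0,I_d).$$
We identify $f$ with $\theta$, and a functional with the vector $\ell\in\R^d$ for which its value is $\ip{\ell}{\theta}$. The Euclidean norm is written $|\cdot|$. An admissible source set becomes the ellipsoid
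$$\Theta_a=\Big\{\theta:\ \sum_j\theta_j^2/a_j^2\le1\Big\},\qquad a_j=a(\lambda_j),\quad a(\lambda)=\frac\rho\delta\sqrt\lambda\,\eta(\lambda).$$
The function $a$ is continuous and increasing, $a(\lambda)/\lambda^q$ is nonincreasing, and
\begin{equation}\label{abounds}
\lambda^q\le a(\lambda)\le n\sqrt\lambda .
\end{equation}
In particular $|\theta|\le n$ on $\Theta_a$. Define
$$v(\ell,a)=\sum_j\ell_j^2\,(a_j^2\wedge1).$$
It is classical that this is the order of the minimax risk \cite{Do}. We only need the lower bound.

\begin{lem}\label{minimax}
Every estimator $\bar\theta$ satisfies $\Risk(\bar\theta,\ell,\Theta_a)\ge v(\ell,a)/4$.
\end{lem}

\begin{proof}
Let $v=v(\ell,a)>0$ and $\theta_j=\ell_j(a_j^2\wedge1)/\sqrt v$. Then $\pm\theta\in\Theta_a$, $|\theta|\le1$ and $\ip\ell\theta=\sqrt v$. Since $(x-\sqrt v)^2+(x+\sqrt v)^2\ge2v$, the average of the risks at $\pm\theta$ is at least $v\int dP_\theta\wedge dP_{-\theta}\ge2\bar\Phi(1)v\ge v/4$, where $\bar\Phi$ is the standard normal tail function.
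\end{proof}

\subsection{Gaussian tools}

The likelihood ratios $L_\theta(z)=e^{\ip\theta z-|\theta|^2/2}$ satisfy $\E_0L_\theta L_{\theta'}=e^{\ip\theta{\theta'}}$. If $V$ is $\kappa$-Lipschitz and $m$ is a median of $V(\xi)$, then
\begin{equation}\label{conc}
P\big(\pm(V(\xi)-m)\ge x\big)\le\tfrac12e^{-x^2/(2\kappa^2)},\qquad x>0.
\end{equation}
The same holds around the mean, without the factor $1/2$. For these inequalities, for those of Anderson and Sudakov--Fernique, and for Hermite expansions, see \cite{Bo}. The next lemma is a form of the usual bound for ordered smoothers \cite{Kn}.

\begin{lem}\label{ordered}
Let $X_{ik}=\sum_jc_{ij}w_{kj}\xi_j$ for $1\le i\le N$ and $0\le k\le K$, where the weights $w_{kj}\ge0$ are either all nondecreasing or all nonincreasing in $k$. If $\E X_{ik}^2\le s^2$ for all $i,k$, then
$$\big(\E\max_{i,k}X_{ik}^4\big)^{1/2}\le Cs^2\log(2N).$$
\end{lem}

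\begin{proof}
By monotonicity, $\E(X_{ik}-X_{il})^2\le|\E X_{ik}^2-\E X_{il}^2|$. The Sudakov--Fernique comparison with Brownian motion on $[0,s^2]$ gives $\E\max_k(\pm X_{ik})\le s$. By concentration, $P(\max_{i,k}|X_{ik}|>s(1+x))\le2Ne^{-x^2/2}$. It remains to integrate this bound.
\end{proof}

\section{Regularization methods and stopping rules}

We consider approximations $f_k=Q_k(A^*A)A^*y$, $k\ge0$, with residual functions $r_k(\lambda)=1-\lambda Q_k(\lambda)$. We also write $r_k$ for the diagonal matrix with entries $r_k(\lambda_j)$. In coordinates, the iterate is $(I-r_k)z$ and the residual is $r_kz$. The part of the residual orthogonal to the range of $A$ will not be used, so \eqref{class} reads
$$\hat\theta=(I-r_{\hat k})z+Sr_{\hat k}z$$
with a $d\times d$ matrix $S$.

\begin{defn}\label{regular}
Let $\Gamma,\omega\ge1$. The method is \emph{$(\Gamma,\omega)$-regular} if the following conditions hold.
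\begin{enumerate}
\item For $\lambda\in(0,1]$, the numbers $r_k(\lambda)$ lie in $[0,1]$ and are nonincreasing in $k$.
\item For $t\in[n^{-2},1]$ there is a smallest index $k(t)$ such that $r_{k(t)}\le1/n$ on $[t,1]$, and $k_n:=k(n^{-2})\le n^\omega$.
\item $1-r_{k(t)}(\lambda)\le\Gamma(\lambda/t)^q$ for all $t\in[n^{-2},1]$ and $\lambda\in(0,1]$.
\end{enumerate}
\end{defn}

For example, spectral cut-off, $r_k(\lambda)=\one\{k\lambda<1\}$, is $(2^q,2)$-regular. Iterative examples are given in Section 6.

The iteration should continue as long as the residual contains a signal that can be told apart from noise. To make this precise, define the \emph{energy} of a set $B\subset\R^d$ by
$$\mathcal E(B)=\inf_\pi\iint e^{\ip\theta{\theta'}}\,d\pi(\theta)\,d\pi(\theta'),$$
where $\pi$ runs over the finitely supported probability measures on $B$, and $\mathcal E(\emptyset)=\infty$. This is the second moment used in lower bounds for signal detection \cite{IS}; see \cite{APV} for recent work on the geometry of that problem. We call $B$ \emph{visible} if it is bounded, symmetric about the origin, and $\mathcal E(B)\ge C_0n$. Here $C_0$ is a large absolute constant, fixed in the proof of Lemma \ref{test}.

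\begin{thm}\label{stop}
Let the method be $(\Gamma,\omega)$-regular and let $B$ be visible. There are seminorms $\|\cdot\|_{(k)}$ such that, for every matrix $S$, every admissible $\Theta_a$ and all $\ell_1,\dots,\ell_N$, the estimator \eqref{class} satisfies
$$\sup_{\theta\in\Theta_a}\E_\theta\max_{i\le N}\ip{\ell_i}{\hat\theta-\theta}^2
\le C\max_{i\le N}\Big[\big(\Gamma^2v(\ell_i,a)+|S^\top\ell_i|^2\big)\log(2N)
+\sup_{\theta\in\Theta_a\setminus B}\ip{\ell_i}{\theta-S\theta}^2\Big].$$
The constant $C$ depends only on $\mu_0$ and $\omega$.
\end{thm}

\begin{rem}
The terms involving $S$ are the variance and the squared bias of the linear estimator $Sz$, except that the bias is counted only outside $B$. The iteration takes care of the signals in $B$, at a cost proportional to the minimax risk.
\end{rem}

The proof requires a test whose acceptance region is convex. We obtain one by combining the Lipschitz property of smoothed Gaussian measures, familiar from \cite{BaL}, with the convexity of Bayes acceptance regions, which goes back to Birnbaum \cite{Bi}.

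\begin{lem}\label{test}
If $B$ is visible and $\beta\ge17$, there is a closed symmetric convex set $D$ such that
\begin{equation}\label{errors}
P(\xi\notin D)+P(\beta\theta+\xi\in D)\le n^{-\beta^2/800}\qquad\text{for all }\theta\in B.
\end{equation}
If $B$ is empty, we take $D=\R^d$.
\end{lem}

\begin{proof}
Taking the closure does not change the energy, so we may assume that $B$ is compact and nonempty. Put $\Lambda=\frac12\log(C_0n)$ and $s_0=\lfloor\Lambda\rfloor-1$.

\emph{Step 1: level sets.} Let $g_0$ be the element of least norm in the closed convex hull of $\{L_\theta:\theta\in B\}$ in $L^2(P_0)$. Then $\|g_0\|^2=\mathcal E(B)$. The function $g=g_0/\|g_0\|$ satisfies $\E_0g^2=1$ and $\E_\theta g\ge\|g_0\|\ge e^\Lambda$ for $\theta\in B$. For integers $s\ge s_0$ let $H_s=\{g>e^s\}$, so that $P_0(H_s)\le e^{-2s}$. For each $\theta\in B$ there is an $s\ge s_0$ with
\begin{equation}\label{level}
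P_\theta(H_s)>e^{-5s/4}.
\end{equation}
Indeed, otherwise $\E_\theta g\le e^{s_0}+\sum_{s\ge s_0}e^{s+1}e^{-5s/4}\le e^{\Lambda-1}+13$, which is less than $e^\Lambda$ if $C_0$ is large.

\emph{Step 2: a test.} Discard the indices $s$ for which $H_s$ is a null set, and define $V_s$ by
$$\bar\Phi(V_s(x))=P\big(x/\beta+\sqrt{1-\beta^{-2}}\,\xi\in H_s\big).$$
By the Neyman--Pearson lemma, translating a set by a vector $w$ changes $\bar\Phi^{-1}$ of its standard Gaussian measure by at most $|w|$. Hence $V_s$ is $(\beta^2-1)^{-1/2}$-Lipschitz. By \eqref{conc}, each one-sided deviation of size $0.1\sqrt s$ from a median has probability at most $\frac12e^{-\gamma s}$, where $\gamma=(\beta^2-1)/200\ge1.44$. Moreover,
$$\E\,\bar\Phi(V_s(\beta\theta+\xi))=P_\theta(H_s)\qquad\text{for all }\theta\in\R^d.$$

For $\theta=0$, Markov's inequality gives $\bar\Phi(V_s(\xi))\le4e^{-2s}$ with probability at least $3/4$. Since $1.9^2/2<2$, we can fix $C_0\ge e^6$ so large that $4e^{-2s}\le\bar\Phi(1.9\sqrt s)$ for all $s\ge s_0$. The median of $V_s(\xi)$ is then at least $1.9\sqrt s$.

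If \eqref{level} holds, the median of $V_s(\beta\theta+\xi)$ is less than $1.7\sqrt s$. Otherwise we would have
$$P_\theta(H_s)\le\bar\Phi(1.6\sqrt s)+\tfrac12e^{-\gamma s}\le\tfrac12e^{-1.28s}+\tfrac12e^{-1.44s}<e^{-5s/4}.$$
Consider the test which rejects when $V_s\le1.8\sqrt s$ for some $s\ge s_0$. Its error under $0$, and its error under each $\beta\theta$ with $\theta\in B$, are at most $\sum_{s\ge s_0}\frac12e^{-\gamma s}\le e^{-\gamma s_0}$. The sum of the two errors is at most
$$2e^{-\gamma s_0}\le e^{-\gamma(\Lambda-3)}\le n^{-\gamma/2}\le n^{-\beta^2/800}.$$

\emph{Step 3: convexity.} For a test $\psi:\R^d\to[0,1]$ and a probability measure $\pi$ on $B$, put
$$\mathcal J(\psi,\pi)=\E_0\big[\psi+(1-\psi)L_\pi\big],\qquad L_\pi=\int L_{\beta\theta}\,d\pi(\theta).$$
The tests form a weakly compact convex subset of $L^2(P_0)$, the measures form a weakly compact convex set, and $\mathcal J$ is affine and continuous in each variable. By the minimax theorem there is a saddle point $(\psi,\pi)$. Its value is at most $n^{-\beta^2/800}$ by Step 2.

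We may take for $\pi$ any maximizer of $\E_0(1\wedge L_\pi)$. This function of $\pi$ is concave and invariant under reflection, so we take $\pi$ symmetric. Then $L_\pi$ is even, convex and real analytic. It is not identically $1$, because the value is less than $1$. Therefore $\{L_\pi=1\}$ is a null set, and the minimizer $\psi$ of $\mathcal J(\cdot,\pi)$ equals $\one\{L_\pi>1\}$ almost everywhere. The set $D=\{L_\pi\le1\}$ satisfies \eqref{errors}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{stop}]
Choose $\beta\ge17$, depending only on $q$ and $\omega$, such that $\epsilon=n^{-\beta^2/800}$ satisfies
\begin{equation}\label{eps}
2\sqrt{e\epsilon}+2(n^\omega+1)\epsilon\le n^{-8q}.
\end{equation}
Let $D$ be given by Lemma \ref{test}. The noise in the residual has covariance $r_k^2$, so we complete it to white noise by setting
$$p_k(x)=P\big(x+(I-r_k^2)^{1/2}\xi\in D\big),\qquad D_k=\{x:\ p_k(x)\ge1/2\}.$$
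The function $p_k$ is even and upper semicontinuous, and it is log-concave by Pr\'ekopa's theorem. Thus $D_k$ is closed, symmetric and convex. It is also a neighborhood of $0$. Indeed, $D$ is one, and $P(\xi\in\tau D)\ge1/2$ for some $\tau<1$, so Anderson's inequality gives $(1-\tau)D\subset D_k$. We define $\|\cdot\|_{(k)}$ as the seminorm with unit ball $D_k$.

Since $\E_\theta\,p_k(r_kz)=P(r_k\theta+\xi\in D)$, Markov's inequality gives
\begin{equation}\label{accept}
\begin{aligned}
P_\theta(r_kz\in D_k)&\le2\epsilon&&\text{if }r_k\theta\in\beta B,\\
P_\theta(r_kz\notin D_k)&\le2\sqrt{e\epsilon}&&\text{if }|r_k\theta|\le1.
\end{aligned}
\end{equation}
In the second line we also used the Cauchy--Schwarz inequality and $\E_0L_{r_k\theta}^2\le e$.

Now fix $\theta\in\Theta_a$. By \eqref{abounds} there is a $t\in[n^{-2},1]$ with $a(t)=1$. Let $k^*=k(t)\le k_n$. For $\lambda\ge t$ we have $1\le a(\lambda)\le n$, and for $\lambda\le t$ we have $(\lambda/t)^q\le a(\lambda)\le1$. Definition \ref{regular} and \eqref{abounds} therefore yield
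\begin{equation}\label{filters}
r_{k^*}(\lambda_j)a_j\le1,\qquad 1-r_{k^*}(\lambda_j)\le\Gamma(a_j\wedge1),\qquad 1-r_{k_n}(\lambda_j)\le\Gamma n^{2q}(a_j\wedge1).
\end{equation}
The first inequality shows that $|r_{k^*}\theta|\le1$.

Let $\Omega$ be the event that $r_{k^*}z\in D_{k^*}$, and that $r_kz\notin D_k$ for every $k\le k_n$ with $r_k\theta\in\beta B$. By \eqref{eps} and \eqref{accept}, $P_\theta(\Omega^c)\le n^{-8q}$. On $\Omega$ we have
\begin{equation}\label{good}
\hat k\le k^*\qquad\text{and}\qquad r_{\hat k}\theta/\beta\in\Theta_a\setminus B.
\end{equation}

Put $v=\max_iv(\ell_i,a)$ and $s^2=\max_i|S^\top\ell_i|^2$. We bound the three terms of
$$\hat\theta-\theta=(I-r_{\hat k})\xi+Sr_{\hat k}\xi-(I-S)r_{\hat k}\theta .$$
For the first, apply Lemma \ref{ordered} with $k\le k^*$ on $\Omega$, and with $k\le k_n$ on $\Omega^c$. By \eqref{filters} and the Cauchy--Schwarz inequality,
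$$\E_\theta\max_i\ip{\ell_i}{(I-r_{\hat k})\xi}^2\le C\Gamma^2v\log(2N)\big(1+n^{4q}P_\theta(\Omega^c)^{1/2}\big)\le C\Gamma^2v\log(2N).$$
For the second, the same lemma gives
$$\E\max_i\max_{k\le k_n}\ip{S^\top\ell_i}{r_k\xi}^2\le Cs^2\log(2N).$$
For the third, \eqref{good} shows that on $\Omega$
$$\ip{\ell_i}{(I-S)r_{\hat k}\theta}^2\le\beta^2\sup_{\theta'\in\Theta_a\setminus B}\ip{\ell_i}{\theta'-S\theta'}^2 .$$
On $\Omega^c$ the left side is at most $2n^2(v+s^2)$, because $r_{\hat k}\theta\in\Theta_a$ and $a_j\le n(a_j\wedge1)$. Since $P_\theta(\Omega^c)\le n^{-4}$, the theorem follows.
\end{proof}

\section{Optimality of the stopped estimator}

We now compare the procedures \eqref{class} with an arbitrary estimator, that is, with any measurable and possibly randomized function of $y$ with values in $F$. The following is our main result.

\begin{thm}\label{main}
Let the method be $(\Gamma,\omega)$-regular. For every estimator $\bar f$ there are seminorms $\|\cdot\|_{(k)}$ and a linear map $S$ such that the estimator \eqref{class} satisfies
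$$\Risk(\hat f,\ell,A_{\eta,\rho})\le C(\log^2n+\Gamma^2)\,\Risk(\bar f,\ell,A_{\eta,\rho})$$
for every linear functional $\ell$ and every admissible source set. More generally, the same estimator satisfies, for every $N$ and all $\ell_1,\dots,\ell_N$,
\begin{equation}\label{maxform}
\sup_{f\in A_{\eta,\rho}}\E_f\max_{i\le N}\ell_i(\hat f-f)^2\le C\big(\log^2n+\Gamma^2\log(2N)\big)\max_{i\le N}\Risk(\bar f,\ell_i,A_{\eta,\rho}).
\end{equation}
The constant $C$ depends only on $\mu_0$ and $\omega$.
\end{thm}

\begin{rem}
The bounds hold for every $n\ge3$, have no remainder term, and are uniform in the operator. When $\Gamma$ is bounded, \eqref{maxform} extends the comparison, with the factor $C\log^2n$, to every loss which is a maximum of at most $n^{\log n}$ squared functionals. An example is the squared uniform norm on a grid of polynomial size.
\end{rem}

\begin{rem}
The map $S$ is given by the explicit formula \eqref{S}. The seminorms come from a least favorable distribution, and we do not claim that they can be evaluated quickly. Nor do we compare the risks of $\hat f$ and $\bar f$ in the norm of $F$.
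\end{rem}

The proof rests on the following linearization lemma. It finds one matrix and one visible set which work for all functionals together. The use of Bernstein's inequality to isolate a linear term is borrowed from proofs of Pisier's logarithmic bound for the Gaussian projection \cite{Pi}.

\begin{lem}\label{linear}
For every estimator $\bar\theta$ there are a matrix $S$ and a visible set $B$ such that, for every $\ell$ and every admissible $\Theta_a$,
$$|S^\top\ell|^2\le\Risk(\bar\theta,\ell,\Theta_a),\qquad
\sup_{\theta\in\Theta_a\setminus B}\ip\ell{\theta-S\theta}^2\le C\log^2n\ \Risk(\bar\theta,\ell,\Theta_a).$$
\end{lem}

\begin{proof}
The vectors $\ell$ with $\E_0\ip\ell{\bar\theta}^2<\infty$ form a subspace, and outside it there is nothing to prove. Projecting $\bar\theta$ orthogonally onto this subspace does not change the remaining risks. So we may assume that $\E_0|\bar\theta|^2<\infty$. Since $z$ is sufficient, Jensen's inequality allows us to assume also that $\bar\theta$ is a function of $z$. Define
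\begin{equation}\label{S}
S=\E_0[\bar\theta z^\top],\qquad\Sigma=\E_0[\bar\theta\bar\theta^\top].
\end{equation}
We can write $\bar\theta=\Sigma^{1/2}Z$ almost everywhere, where $Z=(\Sigma^{1/2})^\dagger\bar\theta$ satisfies $\E_0|Z|^2=\operatorname{rank}\Sigma\le n$.

Let $Z=\sum_{j\ge0}Z_j$ be the Hermite expansion of $Z$ in $L^2(P_0;\R^d)$, with $Z_j$ of degree $j$. Then $\Sigma^{1/2}Z_1=Sz$, and $\theta\mapsto\E_\theta Z_j$ is a homogeneous polynomial of degree $j$. Put
$$g=\Big(\sum_{j\ge0}|Z_j|^2\Big)^{1/2},\qquad M=\sqrt{C_0}\,n,\qquad B=\{\theta:\ |\theta|\le n,\ \E_\theta g>M\}.$$
Each $Z_j$ is even or odd, so $g$ is even and $B$ is symmetric. Also $\E_0g^2=\E_0|Z|^2\le n$. For a finitely supported probability measure $\pi$ on $B$,
$$M^2\le\Big(\E_0\Big[g\int L_\theta\,d\pi(\theta)\Big]\Big)^2\le n\iint e^{\ip\theta{\theta'}}d\pi(\theta)\,d\pi(\theta').$$
Hence $B$ is visible.

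Fix $\ell$ and $a$, and write $R=\Risk(\bar\theta,\ell,\Theta_a)$, which we may assume finite. Since $0\in\Theta_a$, Bessel's inequality gives
$$|S^\top\ell|^2\le\E_0\ip\ell{\bar\theta}^2=|\Sigma^{1/2}\ell|^2\le R.$$
This is the first assertion.

Let $\theta\in\Theta_a\setminus B$. Then $|\E_\theta Z_j|\le\E_\theta g\le M$ for all $j$. Consider the bias along the line through $\theta$,
$$h(t)=\E_{t\theta}\ip\ell{\bar\theta-t\theta}=\sum_{j\ge0}t^j\ip{\Sigma^{1/2}\ell}{\E_\theta Z_j}-t\ip\ell\theta .$$
Termwise integration is allowed because $L_{t\theta}\in L^2(P_0)$. For $|t|\le1$ we have $t\theta\in\Theta_a$, so $|h(t)|\le\sqrt R$. The Taylor coefficients of order $j\ge2$ are bounded by $M\sqrt R$, and $h'(0)=\ip\ell{S\theta-\theta}$.

Let $h_m$ be the Taylor polynomial of $h$ of degree $m=\lceil\log_2M\rceil$. For $|t|\le1/2$,
$$|h_m(t)|\le\sqrt R+M\sqrt R\sum_{j>m}2^{-j}\le2\sqrt R .$$
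Bernstein's inequality states that $|p'(0)|\le m\max_{[-1,1]}|p|$ for a polynomial $p$ of degree at most $m$. Applied to $h_m(t/2)$, it gives $|h'(0)|\le4m\sqrt R$. Since $m\le C\log n$, the second assertion follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Take $S$ and $B$ from Lemma \ref{linear}, and the seminorms from Theorem \ref{stop}. In the bound of that theorem, estimate $v(\ell_i,a)$ by Lemma \ref{minimax} and the other two terms by Lemma \ref{linear}. This gives \eqref{maxform}, and the first assertion is the case $N=1$.
\end{proof}

The same argument decides which accuracies can be demanded of one reconstruction. Let $W(\ell,a)\in[0,\infty]$ be an arbitrary function of the functional and of the admissible source set. The value $\infty$ means that nothing is required. We call $W$ \emph{attainable} if some estimator satisfies $\Risk(\bar\theta,\ell,\Theta_a)\le W(\ell,a)$ for all $\ell$ and $a$. We call $W$ \emph{feasible} if there is a matrix $S$ such that
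$$v(\ell,a)\vee|S^\top\ell|^2\le W(\ell,a)\qquad\text{for all }\ell,a$$
and
$$\mathcal E\Big(\bigcup_{\ell,a}\big\{\theta\in\Theta_a:\ \ip\ell{\theta-S\theta}^2>W(\ell,a)\big\}\Big)\ge C_0n .$$
Feasibility involves only one matrix and the energy of one set.

\begin{cor}\label{criterion}
If $W$ is feasible, then $CW$ is attainable. If $W$ is attainable, then $C(\log^2n)W$ is feasible. The constants depend only on $\mu_0$.
\end{cor}

\begin{proof}
The union above is bounded and symmetric. For the first assertion, take it as the set $B$ in Theorem \ref{stop}, with spectral cut-off and $N=1$. For the second, take $S$ and $B$ from Lemma \ref{linear}. The first condition follows from that lemma and Lemma \ref{minimax}. The union formed with $C(\log^2n)W$ is contained in $B$, so its energy is at least $\mathcal E(B)$.
\end{proof}

\begin{rem}
Given any class $\mathcal L$ of functionals, take $W=Kv$ on $\mathcal L$ and $W=\infty$ elsewhere. The corollary then determines, within a factor $C\log^2n$, the smallest $K$ for which one reconstruction is within $K$ of the minimax risk for all of $\mathcal L$ and all admissible source sets.
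\end{rem}

\section{Lower bounds}

In this section we show that the exponent of the logarithm in Theorem \ref{main} is optimal, and that neither ingredient of \eqref{class} can be dropped. We say that $\hat\theta$ \emph{matches $\bar\theta$ with factor $K$} if $\Risk(\hat\theta,\ell,\Theta_a)\le K\Risk(\bar\theta,\ell,\Theta_a)$ for all $\ell$ and all admissible $\Theta_a$.

We use an operator with $d=n$ and $\lambda_1=\dots=\lambda_n=1/n$. Taking $\eta\equiv1$, we see that the Euclidean balls $\mathbb B(b)$ of radius $b\in[n^{-1/2},n^{1/2}]$ are admissible. Whatever the functions $Q_k$ and the data-dependent index $\hat k$, the estimator $f_{\hat k}+S(y-Af_{\hat k})$ has the form
\begin{equation}\label{line}
\hat\theta=z-\psi(z)\,(I-S)z
\end{equation}
with a real-valued statistic $\psi=r_{\hat k}(1/n)$.

For $J\le n$ let $\mathcal U_J=\{\pm J^{-1/2}\}^J\times\{0\}^{n-J}$. Suppose that $u$ is uniform on $\mathcal U_J$, that $M^4\le J$, and that $z=Mu+\xi$. The density of $z$ with respect to $P_0$ has second moment $\cosh(M^2/J)^J\le e^{1/2}$. Hence every statistic $X$ satisfies
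\begin{equation}\label{mixture}
\E|X(Mu+\xi)|\le2\,(\E_0X^2)^{1/2}.
\end{equation}

\subsection{The logarithmic factor}

\begin{thm}\label{lower}
For the operator above and all large $n$, there is an estimator $\bar\theta$ with the following property. If an estimator of the form \eqref{line} matches $\bar\theta$ with factor $K$, then
$$K\ge c\,\frac{\log^2n}{(\log\log n)^5}.$$
\end{thm}

\begin{proof}
The estimator $\bar\theta$ will use most of its coordinates to store the coefficients of a polynomial. In this way it thresholds far more than $n$ functionals separately.

\emph{Step 1: a thresholding polynomial.} Let $L=\log\log n$ and $h=\lceil5L\rceil$. Let $b=C_1\sqrt h$, where $C_1\ge4$ is a large absolute constant. Let $m$ be the largest odd integer not exceeding $\log n/(100L^2)$, and put $M=mb/2$. Then $M\asymp L^{-3/2}\log n$. With $T_m$ the Chebyshev polynomial, define
$$\kappa(x)=\frac bx\,T_m\Big(\frac x{2M}\Big),\qquad p(x)=x\big(1-\kappa(x)^2\big)^h .$$
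Since $m$ is odd, $p$ is a polynomial, of degree at most $2hm$.

For $x=mb\sin\alpha$ we have $\kappa(x)^2=\sin^2(m\alpha)/(m\sin\alpha)^2\le1\wedge(b^2/x^2)$, and
$$1-\kappa(x)^2=\frac2{m^2}\sum_{i,j=1}^m\sin^2((i-j)\alpha)\le\frac{2\sin^2\alpha}{m^2}\sum_{i,j=1}^m(i-j)^2\le\frac{x^2}{b^2}.$$
Consequently, for $|x|\le2M$,
\begin{equation}\label{pbounds}
|p(x)|\le|x|^{2h+1}b^{-2h},\qquad|p(x)-x|\le|x|\big(1\wedge hb^2x^{-2}\big)\le b\sqrt h .
\end{equation}
For $|x|>2M$, the bound $|T_m(t)|\le(2|t|)^m$, valid for $|t|\ge1$, gives
$$|p(x)|\le|x|(|x|/M)^{2hm}\le|x|e^{\sqrt h|x|}.$$

Let $X\sim N(s,1)$ with $|s|\le M$. Its density is at most $e^{-x^2/8}$ for $|x|>2M$. As $\sqrt h=o(M)$, for large $n$ we get
$$\E\big[(p(X)^2+X^2)\one\{|X|>2M\}\big]\le e^{-M^2/4}\le1/n .$$
If $|s|\le1$, then $b^{-4h}\E|X|^{4h+2}\le b^{-4h}(Ch)^{2h+1}\le e^{-h}$, provided $C_1$ is large enough. Together with \eqref{pbounds}, these estimates yield
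\begin{equation}\label{prisk}
\E p(X)^2\le2(\log n)^{-5}\quad(|s|\le1),\qquad\E(p(X)-s)^2\le Ch^2\quad(|s|\le M).
\end{equation}

\emph{Step 2: the estimator.} Let $J=\lceil M^4\rceil$. For large $n$ we have $J+1\le e^{5L}$ and $h\le6L$. The number of monomials of degree at most $2hm$ in $J$ variables is therefore at most $(J+1)^{2hm}\le n^{0.6}\le n-J$.

For $u\in\mathcal U_J$, let $\Psi(u)\in\R^n$ list the values of these monomials at $(u_1,\dots,u_J)$ in coordinates $J+1,J+2,\dots$, with zeros elsewhere. Let $\chi(z)\in\R^n$ list, in the same positions, the coefficients of the polynomial $(u_1,\dots,u_J)\mapsto p(\sum_{j\le J}u_jz_j)$. Define
$$\ell_u=u+n^{-2}\Psi(u),\qquad\bar\theta=n^2\chi(z).$$
Then $\ip{\ell_u}{\bar\theta}=p(\ip uz)$ and $|\ell_u-u|\le n^{-3/2}$. By \eqref{prisk}, for every $u\in\mathcal U_J$,
\begin{equation}\label{barrisk}
\Risk(\bar\theta,\ell_u,\mathbb B(n^{-1/2}))\le C(\log n)^{-5},\qquad\Risk(\bar\theta,\ell_u,\mathbb B(M))\le Ch^2 .
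\end{equation}

\emph{Step 3: eliminating the stopping rule.} Let $\hat\theta$ be of the form \eqref{line} and match $\bar\theta$ with factor $K$. We may assume that $K\le\log^2n$. Put
$$X_u=\ip{\ell_u}{\hat\theta},\qquad w_u=(I-S)^\top\ell_u,\qquad Y_u=\ip{w_u}z,$$
so that $X_u=\ip{\ell_u}z-\psi Y_u$. By \eqref{barrisk},
$$\E_0X_u^2\le\epsilon^2:=C(\log n)^{-3}.$$
In particular $w_u\ne0$. Note also that $M\epsilon\to0$. For $u,u'\in\mathcal U_J$, the statistic
$$G_{uu'}=X_uY_{u'}-X_{u'}Y_u=\ip{\ell_u}zY_{u'}-\ip{\ell_{u'}}zY_u$$
does not involve $\psi$. It is a quadratic form $z^\top Hz$ with $H$ symmetric. Its first expression shows that $\E_0|G_{uu'}|\le\epsilon(|w_u|+|w_{u'}|)$.

The $L^1$ and $L^2$ norms of Gaussian polynomials of degree two are equivalent, with absolute constants \cite{Bo}. Thus $\|H\|\le(\E_0G_{uu'}^2)^{1/2}\le C\E_0|G_{uu'}|$. Expanding $(\theta+\xi)^\top H(\theta+\xi)$, we obtain
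\begin{equation}\label{Gbound}
\E_\theta|G_{uu'}|\le CM^2\epsilon\,(|w_u|+|w_{u'}|)\qquad\text{for }|\theta|=M.
\end{equation}

\emph{Step 4: conclusion.} Draw $u,u'$ independently and uniformly from $\mathcal U_J$, and let $z=Mu+\xi$. By symmetry, $|w_u|\le|w_{u'}|$ with probability at least $1/2$. For a suitable $C$, each of the inequalities
$$|Y_{u'}|\ge\frac{|w_{u'}|}{20},\quad|Y_u|\le CM|w_u|,\quad|X_{u'}|\le C\epsilon,\quad|G_{uu'}|\le CM^2\epsilon(|w_u|+|w_{u'}|)$$
fails with probability at most $1/20$. For the first two, this holds because $Y_u$ and $Y_{u'}$ are Gaussian given $u,u'$. For the third we use \eqref{mixture}, the independence of $u'$ and $z$, and Markov's inequality. For the fourth we use \eqref{Gbound}.

Hence, for large $n$, with probability at least $3/10$,
$$|X_u|\le\frac{|G_{uu'}|+|X_{u'}||Y_u|}{|Y_{u'}|}\le CM^2\epsilon\le\frac M2 .$$
The true value of the functional is $\ip{\ell_u}{Mu}=M$. So $\Risk(\hat\theta,\ell_u,\mathbb B(M))\ge3M^2/40$ for some $u$. Comparing with \eqref{barrisk}, we find $K\ge cM^2/h^2\ge cL^{-5}\log^2n$.
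\end{proof}

\subsection{The correction and the seminorms}

We call a rule for choosing $\hat k$ \emph{spectral} if it uses the data only through norms of the form $\|G(AA^*)y\|_n$, with real functions $G$. Deterministic choices are spectral. So are the ordinary and weighted discrepancy principles and the penalized criterion of \cite{FL}. For our operator, a spectral rule is a function of $|z|$.

\begin{pro}\label{needed}
For the operator above and all large $n$, the following hold.
\begin{enumerate}
\item There is an estimator which can be matched with $S=0$ only if $K\ge c\sqrt n$, whatever the stopping rule.
\item There is an estimator which can be matched with a spectral rule only if $K\ge c\sqrt n/\log n$, whatever the map $S$.
\end{enumerate}
\end{pro}

\begin{proof}
In both parts we may assume that $K\le\sqrt n$.

(1) Take $\bar\theta=(z_1,\dots,z_{n-1},0)$, $J=n-1$ and $M=J^{1/4}$. The risk of $\bar\theta$ is $1/n$ for the functional $e_n$ on $\mathbb B(n^{-1/2})$, and it is $1$ for each $u\in\mathcal U_J$ on $\mathbb B(M)$. If $\hat\theta=(1-\psi)z$ matches it, then $\E_0(1-\psi)^2z_n^2\le n^{-1/2}$.

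Let $z=Mu+\xi$ with $u$ uniform. By \eqref{mixture}, $\E|(1-\psi)z_n|\le2n^{-1/4}$, and $z_n$ is standard normal. So with probability tending to one, $|1-\psi|\le1/4$ and $|\ip uz|\le2M$. On this event $|\ip u{\hat\theta}|\le M/2$. Hence $K\ge cM^2$.

(2) Take $\bar\theta=z_1\one\{z_1^2>8\log n\}\,e_1$, $J=n$ and $M=n^{1/4}$. For the functional $e_1$, the risk of $\bar\theta$ is at most $C/n$ on $\mathbb B(n^{-1/2})$ and at most $C\log n$ on $\mathbb B(M)$. With a spectral rule, $\hat\theta_1=\ip wz$, where $w=e_1-\psi\,(I-S)^\top e_1$ is a function of $|z|$ with values in a fixed plane. By rotation invariance,
$$\E_0\big[|w|^2|z|^2/n\big]=\E_0\hat\theta_1^2\le Cn^{-1/2}.$$

Under $\theta=Me_1$ the norm $|z|$ has the same law as $|Mu+\xi|$, so \eqref{mixture} gives $\E_\theta[|w||z|/\sqrt n]\le Cn^{-1/4}$. Thus, with probability tending to one, $|w|\le1/4$ and the projection of $z$ onto the plane has norm at most $2M$. On this event $|\hat\theta_1|\le M/2$. Hence $K\ge cM^2/\log n$.
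\end{proof}

\section{Application to iterative methods}

It remains to verify Definition \ref{regular} for iterations which use only products with $A$ and $A^*$. We give two examples.

\subsection{Landweber iteration}

Starting from $f_0=0$, let
$$f_{k+1}=f_k+A^*(y-Af_k).$$
The residual polynomials are $r_k(\lambda)=(1-\lambda)^k$.

\begin{cor}
Let $\mu_0\le1/2$. For every estimator $\bar f$ there is a procedure \eqref{class}, based on Landweber iteration, which satisfies \eqref{claim} for every functional and every admissible source set, with an absolute constant $C$.
\end{cor}

\begin{proof}
We may take $\mu_0=1/2$, so that $q=1$. Since $r_k(\lambda)\le e^{-kt}$ for $\lambda\ge t$, we have $k(t)\le\lceil t^{-1}\log n\rceil\le2t^{-1}\log n$. In particular $k_n\le n^3$. Moreover,
$$1-r_{k(t)}(\lambda)\le k(t)\lambda\le2(\lambda/t)\log n .$$
The method is thus $(2\log n,3)$-regular, and Theorem \ref{main} applies.
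\end{proof}

\subsection{A multistep iterative process}

When $\mu_0>1/2$, condition (3) of Definition \ref{regular} requires $1-r_k$ to vanish faster than linearly at the origin. This is achieved by running several Landweber iterations in series. Let $m=\lceil q+\log n\rceil$. Starting from zero, define
\begin{align*}
f^{(1)}_{k+1}&=f^{(1)}_k+A^*\big(y-Af^{(1)}_k\big),\\
f^{(i)}_{k+1}&=f^{(i)}_k+A^*\big(Af^{(i-1)}_k-Af^{(i)}_k\big),\qquad 2\le i\le m,
\end{align*}
and put $f_k=f_k^{(m)}$.

\begin{cor}
Let $\mu_0\ge0$ be arbitrary. For every estimator $\bar f$ there is a procedure \eqref{class}, based on the multistep process, such that
$$\sup_{f\in A_{\eta,\rho}}\E_f\max_{i\le N}\ell_i(\hat f-f)^2\le C(\log^2n+\log N)\max_{i\le N}\Risk(\bar f,\ell_i,A_{\eta,\rho})$$
for every $N$, all $\ell_1,\dots,\ell_N$ and every admissible source set. The constant $C$ depends only on $\mu_0$. In particular, \eqref{claim} holds.
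\end{cor}

\begin{proof}
The residual polynomials of the stages satisfy $r^{(i)}_{k+1}=(1-\lambda)r^{(i)}_k+\lambda r^{(i-1)}_k$, with $r_k^{(0)}=0$ and $r^{(i)}_0=1$ for $i\ge1$. By induction,
$$r_k(\lambda)=P\big(\mathrm{Bin}(k,\lambda)<m\big).$$
This is nonincreasing in $k$ and in $\lambda$. If $kt\ge8m$, Chernoff's inequality gives
$$r_k(t)\le P\big(\mathrm{Bin}(k,t)\le kt/2\big)\le e^{-kt/8}\le1/n .$$
Hence $k(t)\le9m/t$, and $k_n\le9mn^2\le n^\omega$ for some $\omega$ depending only on $\mu_0$. Finally, $1-r_k(\lambda)\le\binom km\lambda^m\le(ek\lambda/m)^m$. Since $m\ge q$,
$$1-r_{k(t)}(\lambda)\le1\wedge(9e\lambda/t)^m\le(9e\lambda/t)^q .$$
The method is thus $((9e)^q,\omega)$-regular, and the assertion follows from \eqref{maxform}.
\end{proof}

By Theorem \ref{lower}, in neither corollary can $\log^2n$ be replaced by a smaller power of $\log n$.

\end{document}
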